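\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\row}{\mathrm{Row}}
\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\Hess}{\mathcal{H}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rank}{\mathrm{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Lower bounds on infinite-precision decoders of any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a tight polynomial lower bound for decoder-only softmax transformers with infinite precision, any number of layers, and MLPs of any size. The input has $n$ integer tokens of unbounded magnitude, and the task is to compare one entry of a matrix--vector product with a threshold. A decoder with $L$ layers, $H$ heads and dimension $d$ needs $LHd=\Omega(n^{1/3})$, while for an encoder $L,H,d=O(1)$ suffice. A similar bound holds with chain of thought. We also show that, on real tokens, the number of layers needed to compose a function $k$ times with $Hd=n^{o(1)}$ is exactly $\lceil\log_2k\rceil$.
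\end{abstract}

\section{Introduction}
Unconditional lower bounds for transformers began with hard attention~\cite{hahn}. For softmax attention, communication complexity gave lower bounds against one layer, provided that numbers are stored with few bits~\cite{sht23,pnp}. Kozachinskiy~\cite{koz} removed this proviso. Using VC dimension, he showed that one layer with \emph{infinite precision} cannot compose two functions unless its dimension or its MLP is polynomially large.

Much less is known about several layers. Chen, Peng, and Wu~\cite{cpw} proved that an $L$-layer \emph{decoder} with $H$ heads, dimension $d$ and $p$ bits of precision needs $Hdp\ge n^{2^{-4L}}$ for a composition task. This bound says nothing once $p$ is large or $L$ exceeds $\log\log n$. Kozachinskiy, Opazo, and Urrutia~\cite{kou} obtained infinite-precision bounds for multi-layer recurrent and linear-attention models, and left multi-layer softmax attention open. Dooley et al.~\cite{dooley} then showed that a multi-layer softmax transformer of fixed size cannot read bit number $\omega(n^4)$ of a real token. That task oscillates too fast for every fixed architecture, so it does not tell one depth from another, or decoders from encoders. On real tokens, one layer has been separated from two~\cite{infoflow}.

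\medskip

We prove a lower bound that survives infinite precision, polynomially many layers, and MLPs of any size. The input is a matrix $A$, a vector $z$, a threshold $t$ and an index $u$, with one integer per token. The question is whether $(Az)_u\ge t$. A decoder that answers it for all magnitudes of the entries must have
\[LHd=\Omega(n^{1/3})\]
(Theorem~\ref{thm:main}). Thus a decoder with $Hd=n^{o(1)}$ needs $n^{1/3-o(1)}$ layers. If it also has only $n^{o(1)}$ layers, it needs $n^{1/3-o(1)}$ steps of chain of thought, even when the thoughts are real vectors. The bound on $LHd$ is attained at every depth from $2$ to $n^{1/3}$. In contrast, three layers, one head and constant dimension are enough for an encoder, and also for a decoder that receives $u$ before $z$. For smooth decoders with bounded weights, a numerical version of the bound holds already for tokens with $O(L\log n)$ bits (Theorem~\ref{thm:smooth}).

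We then turn to function composition, the task of~\cite{pnp,koz}. Pointer doubling performs $k$ compositions in about $\log_2k$ layers. Sanford, Hsu, and Telgarsky~\cite{sht24} proved a logarithmic lower bound for bounded precision and polynomially large $k$, assuming a conjecture on parallel computation. We allow the table entries that do not affect the answer to be real numbers, and show that doubling is then exactly optimal (Theorem~\ref{thm:comp}). The MLPs can be arbitrary continuous maps. So for every $L$, infinite-precision decoders with $L+1$ layers and constant dimension solve a task for which $L$ layers need $Hd=n^{\Omega(1)}$.

The first result comes from a three-party game with real messages. Its Boolean version is the multiphase game of P\u{a}tra\c{s}cu~\cite{patrascu}, for which polynomial lower bounds have been proved only against restricted protocols~\cite{ceep,kw}. We bound all \emph{smooth} protocols, with any number of rounds, by extending Abelson's mixed Hessian bound~\cite{abelson} (see also~\cite{blanc}) to protocols with advice. The second result uses blocks of rapidly growing length, as in~\cite{cpw}. With infinite precision there is no pigeonhole principle, and we find indistinguishable inputs by a Borsuk--Ulam argument. This use of topology goes back to the theory of nonlinear widths~\cite{dhm}.

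All our tasks have numerical tokens, as do the bit-reading tasks of~\cite{dooley}. We do not settle the case of small alphabets with arbitrary encodings, and we comment on it at the end.

\section{The model}
An input is a sequence of $n$ numbers. We study two tasks.
\begin{itemize}
\item The task $\row_{N,m}$ has $n=N^3+N+2$ tokens. They list, in this order, the entries of a matrix $A\in\{0,\ldots,m\}^{N^2\times N}$, the entries of a vector $z\in\{0,\ldots,m\}^N$, a threshold $t\in\{0,\ldots,Nm^2+1\}$ and an index $u\in\{1,\ldots,N^2\}$. We set
\[\row_{N,m}(A,z,t,u)=\begin{cases}1&(Az)_u\ge t,\\0&\text{otherwise}.\end{cases}\]
\item In the task $\comp_{n,k}$, the input is $x\in[1,n]^n$. It is \emph{valid} if the rule $i_0=n$, $i_{j+1}=x_{i_j}$ produces integers $i_0>i_1>\ldots>i_k$. Entries that are not visited may be any real numbers in $[1,n]$. On a valid input, the answer is $1$ if $i_k=1$, and $0$ otherwise. Nothing is required on other inputs.
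\end{itemize}

\begin{definition}
A decoder $T$ with $L$ layers, $H$ heads and dimension $d$, where $L,H,d\ge1$, consists of
\begin{itemize}
\item encodings $p_1,\ldots,p_n\colon\R\to\R^d$;
\item matrices $K^{\ell,h},Q^{\ell,h}\in\R^{d\times d}$ for $\ell\le L$ and $h\le H$;
\item maps $\mathcal N^1,\ldots,\mathcal N^L\colon\R^{(H+1)d}\to\R^d$ and $\mathcal N^{\mathrm{out}}\colon\R^d\to\R$.
\end{itemize}
Its size is $s=LH(d+1)$. The complexity of the maps $p_i$ and $\mathcal N$ is not counted.
\end{definition}

On input $x$, the initial state of position $i$ is $y_i^0=p_i(x_i)$. For a set $I$ of positions and a vector $y\in\R^d$, define the \emph{partial sums}
\begin{equation}\label{eq:sums}
\Sigma^\ell_I(y)=\Big(\sum_{j\in I}e^{\langle K^{\ell,h}y_j^{\ell-1},\,Q^{\ell,h}y\rangle}\,(y_j^{\ell-1},1)\Big)_{h\le H}\in\R^{H(d+1)}.
\end{equation}
For each head $h$, the vector $\Sigma^\ell_{\{1,\ldots,i\}}(y_i^{\ell-1})$ contains the numerator and the denominator of softmax attention at position $i$. Let $\widehat y_i^{\,\ell,h}\in\R^d$ be their quotient, and set
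\[y_i^\ell=\mathcal N^\ell\big(y_i^{\ell-1},\widehat y_i^{\,\ell,1},\ldots,\widehat y_i^{\,\ell,H}\big).\]
Value matrices, residual connections, normalization and the MLP are all part of $\mathcal N^\ell$. The output is $T(x)=\mathcal N^{\mathrm{out}}(y_n^L)$, and $T$ \emph{accepts} $x$ (answers $1$) if $T(x)>0$. All arithmetic is exact.

An \emph{encoder} uses $\{1,\ldots,n\}$ in place of $\{1,\ldots,i\}$. A decoder with $r$ steps of \emph{chain of thought} has extra positions $i=n+1,\ldots,n+r$, where $y_i^0=p_i(y_{i-1}^L)$ for some maps $p_i\colon\R^d\to\R^d$. Its output is read at position $n+r$.

\medskip

Some regularity of the maps is necessary, since a bijection between $\R^n$ and $\R$ can pack the whole input into one number. We call a set or a map \emph{tame} if it is first-order definable, with real constants, in $(\R,+,\cdot,<,\exp)$. This covers every finite combination of arithmetic, roots, $\exp$, $\log$ and branching on comparisons. In particular, it covers ReLU and gated MLPs of any size, layer normalization, and greedy decoding from a finite vocabulary. Tame maps may be discontinuous. Compositions, suprema and derivatives of tame maps are tame. We use two consequences of Wilkie's theorem~\cite{wilkie}; see~\cite{dries,dm}.
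\begin{itemize}
\item[(T1)] For a tame set $S\subseteq\R^a\times\R$, there is a constant $C$ such that each fiber $\{t:(v,t)\in S\}$ is a union of at most $C$ points and intervals.
\item[(T2)] For a tame map on $\R^a$, there is a partition of $\R^a$ into finitely many tame connected analytic submanifolds, called \emph{cells}, on each of which the map is analytic.
\end{itemize}
By (T2), a tame map is analytic outside a null set, and a tame set of positive volume has an interior point. Our proofs work in any larger structure with (T1) and (T2). One example is the Pfaffian closure~\cite{ls}, which also contains GELU.

A \emph{tame architecture} is a family of decoders $T_w$ with the same $n,L,H,d,r$. Here $w$ is a vector of real weights of any fixed length, and the matrices and maps are tame jointly in $w$ and their arguments.

\section{Proofs}
Consider the following game. Alice has a real vector $A$, and Bob has $z\in\R^N$. A third party, who sees $x=(A,z)$, gives Bob the \emph{advice} $\sigma(x)\in\R^M$. In round $j=1,\ldots,J$ of a \emph{protocol}, Bob sends a real vector $q_j$, and Alice replies with a real vector $a_j$, where
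\[q_j=\beta_j(z,\sigma(x),a_1,\ldots,a_{j-1}),\qquad a_j=\alpha_j(A,q_1,\ldots,q_j).\]
At the end Bob outputs a number $g(x)=\beta_{J+1}(z,\sigma(x),a_1,\ldots,a_J)$. The \emph{cost} is the total dimension of all $q_j$ and $a_j$. The protocol is \emph{smooth at $x$} if $\sigma$ and all $\alpha_j,\beta_j$ are defined and $C^2$ near the arguments that they receive on input $x$.

For functions $g_1,\ldots,g_R$ of $x$, let $\Hess(g)$ be the matrix whose $RN$ columns are the vectors $\partial_{z_j}\nabla_Ag_u$. For the task $\row$ we have $R=N^2$, and we write $f_u(x)=(Az)_u$. Column $(u,j)$ of $\Hess(f)$ is the unit vector of the entry $A_{u,j}$. Hence $\Hess(f)$ is the identity matrix of order $N^3$.

\begin{lemma}\label{lem:rank}
Suppose that $g_1,\ldots,g_R$ are computed by protocols of cost at most $c$ that are smooth at $x$ and share the same advice $\sigma$ of dimension $M$. Then, at $x$,
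\[\rank\,\Hess(g)\le M(N+1)+Rc.\]
\end{lemma}
\begin{proof}
Fix $u$. Let $q=(q^1,\ldots,q^{c_1})$ list all the numbers sent by Bob. Let $\alpha^1,\ldots,\alpha^{c_2}$ be the numbers sent by Alice, viewed as functions of $(A,q)$. We have $c_1+c_2\le c$. Put
\[v_k(x)=(\nabla_A\alpha^k)(A,q(x)),\]
where the gradient is taken with $q$ held fixed.

We claim that the full gradient in $A$ of every number in the protocol is a combination of the vectors $\nabla_A\sigma_i$ and $v_k$, with coefficients that are $C^1$ functions of $x$. This follows from the chain rule, by induction along the protocol. For a number computed by Bob, the gradient is a combination of the $\nabla_A\sigma_i$ and the gradients of earlier replies. For the $k$th number of Alice, it is $v_k$ plus a combination of the gradients of Bob's earlier numbers.

In particular, $\nabla_Ag_u=\sum_i\lambda_i\nabla_A\sigma_i+\sum_k\mu_kv_k$ in a neighborhood of $x$. The vector $v_k$ depends on $z$ only through $q$. Differentiating in $z_j$, we get
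\begin{align*}
\partial_{z_j}\nabla_Ag_u={}&\sum_{i\le M}\lambda_i\,\partial_{z_j}\nabla_A\sigma_i+\sum_{i\le M}(\partial_{z_j}\lambda_i)\,\nabla_A\sigma_i\\
&+\sum_{k\le c_2}(\partial_{z_j}\mu_k)\,v_k+\sum_{l\le c_1}(\partial_{z_j}q^l)\,v'_l,
\end{align*}
where $v'_l=\sum_k\mu_k\,(\partial_{q^l}\nabla_A\alpha^k)(A,q(x))$. The first line lies in the span of the $M(N+1)$ vectors $\partial_{z_j}\nabla_A\sigma_i$ and $\nabla_A\sigma_i$, and this span does not depend on $u$. The second line lies in the span of the at most $c$ vectors $v_k,v'_l$, which depend on $u$ but not on $j$. So $M(N+1)+Rc$ vectors span all the columns.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $T$ be a decoder of size $s$ whose input starts with $A$ and then $z\in\R^N$. Suppose that $e$ more positions follow, each being either a token known to Bob or a step of chain of thought. Then the output of $T$ is computed by a protocol with the following properties.
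\begin{itemize}
\item The advice has dimension $Ns$ and depends only on $A$ and $z$.
\item There are $eL$ rounds. In each, Bob sends $d$ numbers and Alice sends $H(d+1)$.
\item If the maps of $T$ are tame, so are the advice and the maps of the protocol. If the maps of $T$ are $C^2$, the protocol is smooth at every input.
\end{itemize}
\end{lemma}
\begin{proof}
Let $I$ be the set of positions of $A$. Their states depend only on $A$, so Alice can evaluate $\Sigma^\ell_I(y)$ for any $\ell$ and $y$. The advice lists $\Sigma^\ell_I(y_i^{\ell-1})$ for all layers $\ell$ and all positions $i$ of $z$. These vectors do not depend on later tokens.

Bob computes the states of all positions outside $I$, from left to right and layer by layer. The sums~\eqref{eq:sums} are additive over disjoint sets of positions. Hence the only thing that he lacks for computing $y_i^\ell$ is $\Sigma^\ell_I(y_i^{\ell-1})$. For positions of $z$, he takes it from the advice. For the last $e$ positions, he sends $y_i^{\ell-1}$ to Alice, and she returns it. Besides the maps of $T$, the players use only arithmetic and $\exp$. All denominators are positive on actual inputs, and elsewhere we define division by zero to give zero.
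\end{proof}

The two lemmas would finish the proof if $T$ were smooth and its output were exactly $(Az)_u$ on all real inputs. But $T$ may be discontinuous, and we only know the sign of its output on integers. The next lemma helps to bridge this gap. Part (a) is a form of Davenport's lattice point principle~\cite{davenport}.

\begin{lemma}\label{lem:vol}
Let the sets $S_w\subseteq\R^D$ and the functions $g_w\colon\R^D\to\R$ be tame jointly in $w$ and $x$, and let $\eta>0$. The following holds for all $w$ and all integers $m\ge1$, with constants independent of both.
\begin{itemize}
\item[(a)] If $S_w\cap[0,m]^D$ has no integer point, then its volume is $O(m^{D-1})$.
\item[(b)] For each $i$, the points $x\in[0,m]^D$ such that $g_w$ is $C^1$ near $x$, $|g_w(x)|\le1$ and $|\partial_ig_w(x)|\ge\eta$ form a set of volume $O(m^{D-1})$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Treating $m$ as one more parameter, we may assume that $S_w\subseteq[0,m]^D$. By (T1), every line parallel to the last axis meets $S_w$ in at most $C$ points and intervals. Let $S'_w\subseteq[0,m]^{D-1}$ be the set of lines on which $S_w$ contains an interval longer than $1$. Such an interval contains an integer, so $S'_w$ has no integer point. Hence $S'_w$ is empty if $D=1$, and has volume $O(m^{D-2})$ by induction if $D>1$. It remains to note that $\vol(S_w)\le m\cdot\vol(S'_w)+Cm^{D-1}$.

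(b) By (T1), this set meets every line parallel to the $i$th axis in $O(1)$ points and intervals. On each interval $\partial_ig_w$ has constant sign, so the interval has length at most $2/\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a tame architecture of size $s$, with $N^3+N+2$ input tokens and $r\ge0$ steps of chain of thought. If $(2r+7)s<N$, then there exists $m$ such that no choice of weights computes $\row_{N,m}$.
\end{theorem}
\begin{proof}
Suppose that for every $m$, some weights $w=w(m)$ compute $\row_{N,m}$. We let $x=(A,z)$ range over all of $\R^D$, where $D=N^3+N$. We first show that, on some open set, the decision boundaries of $T_w$ have almost the same second derivatives as the functions $f_u$. We then extract smooth protocols from these boundaries.

\medskip\noindent\emph{Step 1: the decision boundaries.}
Call $x$ \emph{good} for $w$ if, for every $u$, the decoder $T_w$ accepts $(x,f_u(x),u)$ and rejects $(x,f_u(x)+1,u)$. For good $x$, put
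\[F_u(x)=\sup\{t\in[f_u(x),f_u(x)+1]:T_w\text{ accepts }(x,t,u)\}.\]
For other $x$, put $F_u(x)=f_u(x)$. These functions are tame jointly in $w$ and $x$, and $0\le F_u-f_u\le1$. If $x$ is good, then both answers occur for thresholds $t$ arbitrarily close to $F_u(x)$.

For $w=w(m)$, all integer points of $[0,m]^D$ are good. By Lemma~\ref{lem:vol}(a), the points of this cube that are not good have volume $O(m^{D-1})$. Set $\eta=1/(2N^3)$. Apply Lemma~\ref{lem:vol}(b) to $F_u-f_u$. Outside a set of volume $O(m^{D-1})$, its first partial derivatives are smaller than $\eta$ in absolute value. Apply Lemma~\ref{lem:vol}(b) again to these derivatives, defined as zero where they do not exist. This gives the same conclusion for the second derivatives.

The cube has volume $m^D$. So we can fix a large $m$, the weights $w=w(m)$, and a non-empty tame open set $U$ of good points on which
\begin{equation}\label{eq:close}
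\text{all entries of }\Hess(F)-\mathrm{Id}\text{ are smaller than }\eta\text{ in absolute value.}
\end{equation}

\medskip\noindent\emph{Step 2: analytic equations for the boundaries.}
For each $u$, Lemma~\ref{lem:sim} with $e=r+2$ gives a tame protocol in which Bob also holds $t$. We let it output the answer bit. All these protocols have the same advice $\sigma(x)$. Apply (T2) to each map of each protocol. The \emph{itinerary} of $(x,t)$ in protocol $u$ is the list of cells that contain the arguments of its successive maps. The last map takes values in $\{0,1\}$, so it is constant on its cells. Hence the itinerary determines the answer.

There are finitely many itineraries. After shrinking $U$, we may therefore assume that $\sigma$ and all $F_u$ are analytic on $U$, and that for each $u$ the points $(x,F_u(x))$, $x\in U$, share one itinerary. Fix $x_0\in U$.

We now modify protocol $u$ near the input $(x_0,F_u(x_0))$. On this input, each map $\gamma$ of the protocol receives an argument in some cell $C_\gamma$. Since $C_\gamma$ is an analytic submanifold, near this argument it is the zero set of an analytic function $\rho_\gamma$. Also, the restriction of $\gamma$ to $C_\gamma$ extends analytically to a neighborhood of this argument. Replace $\gamma$ by this extension. Let Alice append the value of $\rho_\gamma$ to each reply, and let Bob output
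\[E_u(x,t)=\sum_\gamma\rho_\gamma^2,\]
where the sum is over the maps of both players. The new protocol is analytic near $(x_0,F_u(x_0))$. It has the same advice, and its cost is
\[(r+2)L\big(d+H(d+1)+1\big)\le2(r+2)s.\]

The old and the new protocol agree as long as the arguments stay in the cells $C_\gamma$. Hence, near $(x_0,F_u(x_0))$, we have $E_u(x,t)=0$ exactly when $(x,t)$ has the common itinerary. So $E_u$ vanishes on the graph of $F_u$. It does not vanish identically, because $x_0$ is good and both answers occur near $(x_0,F_u(x_0))$.

\medskip\noindent\emph{Step 3: the rank.}
The zero of $E_u$ on the graph is multiple, so we step slightly off the graph, in the spirit of~\cite{burgisser}. Expanding in powers of $t-F_u(x)$, write
\[E_u(x,t)=(t-F_u(x))^{\kappa_u}\,W_u(x,t).\]
Here $\kappa_u\ge1$, the function $W_u$ is analytic, and $W_u(x,F_u(x))$ is not identically zero near $x_0$. A non-zero analytic function on a ball has a nowhere dense zero set. Hence there is a single point $x_1\in U$ near $x_0$ with $W_u(x_1,F_u(x_1))\ne0$ for all $u$. These values are positive, since $E_u\ge0$. So $V_u=W_u^{1/\kappa_u}$ is analytic and positive near $(x_1,F_u(x_1))$.

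Choose a constant $t_u$ slightly larger than $F_u(x_1)$, and put $v_u(x)=V_u(x,t_u)/V_u(x_1,t_u)$. For $x$ near $x_1$, define
\[g_u(x)=-\frac{E_u(x,t_u)^{1/\kappa_u}}{V_u(x_1,t_u)}=(F_u(x)-t_u)\,v_u(x).\]
We have $E_u(x_1,t_u)>0$. So the first expression shows that $g_u$ is computed by a protocol that is smooth at $x_1$, with advice $\sigma$ and cost at most $2(r+2)s$. The second expression gives, at $x_1$,
\begin{align*}
\partial_{z_j}\nabla_Ag_u={}&\partial_{z_j}\nabla_AF_u+(F_u-t_u)\,\partial_{z_j}\nabla_Av_u\\
&+(\partial_{z_j}v_u)\,\nabla_AF_u+(\partial_{z_j}F_u)\,\nabla_Av_u.
\end{align*}
The second term tends to zero as $t_u\to F_u(x_1)$. Choose $t_u$ so that its entries are smaller than $\eta$ in absolute value. By~\eqref{eq:close}, the first line then defines a matrix of order $N^3$ that differs from the identity by less than $1/N^3$ in every entry. Such a matrix is invertible. The second line defines a matrix of rank at most $2N^2$, as it uses two vectors for each $u$. Together with Lemma~\ref{lem:rank}, this gives
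\[N^3-2N^2\le\rank\,\Hess(g)\le Ns(N+1)+N^2\cdot2(r+2)s.\]
Dividing by $N^2$ and using $s\ge2$, we obtain $N\le2+(2r+6)s\le(2r+7)s$, a contradiction.
\end{proof}

The bound $m$ has to depend on the architecture. Indeed, on a fixed finite alphabet, one layer with a large enough MLP computes everything~\cite{koz}. For smooth decoders with a numerical output, we can say how large an alphabet is sufficient. In the next theorem the input is $(A,z,u)$, and there is no chain of thought.

\begin{theorem}\label{thm:smooth}
Let $T$ be a decoder of size $s$ whose maps are $C^3$. Suppose that all third partial derivatives of the functions $g_u(A,z)=T(A,z,u)$ are at most $B\ge1$ in absolute value on $[0,1]^{N^3+N}$. Let $m>5BN^3$ be an integer. If
\[|T(A,z,u)-(Az)_u|\le m^{-3}\]
for all $u$ and all $A,z$ with entries in $\{0,\frac1m,\ldots,1\}$, then $s\ge N/4$.
\end{theorem}
\begin{proof}
Let $a$ be a coordinate vector of $A$, and let $b$ be a coordinate vector of $z$. The quantity
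\[m^2\big(g_u(a/m+b/m)-g_u(a/m)-g_u(b/m)+g_u(0)\big)\]
is the average of $\partial_a\partial_bg_u$ over a square of side $1/m$. So it is within $B/m$ of $\partial_a\partial_bg_u(0)$. It is also within $4/m$ of the same quantity for $f_u$, which equals $\partial_a\partial_bf_u$. Therefore, at $x=0$, the matrix $\Hess(g)$ differs from the identity by at most $5B/m<1/N^3$ in every entry, and is invertible. Lemma~\ref{lem:sim} with $e=1$ and Lemma~\ref{lem:rank} give $N^3\le Ns(N+1)+N^2\cdot2s\le4sN^2$.
\end{proof}

For example, suppose that $s$, the matrix entries, the states, and the first three derivatives of all maps are bounded by a polynomial in $n$ on the cube. Then the chain rule gives $B=n^{O(L)}$, so tokens with $O(L\log n)$ bits suffice.

\medskip

For composition we assume only continuity. We need a version of the Borsuk--Ulam theorem for products of spheres~\cite{fh,ramos} in which most coordinates of the zero are $\pm1$. Let $X=\prod_{\nu=0}^{\Lambda}[-1,1]^{n_\nu}$. A sign vector $\varepsilon\in\{\pm1\}^{\Lambda+1}$ acts on $X$ by multiplying the $\nu$th factor by $\varepsilon_\nu$. Write $\chi_S(\varepsilon)=\prod_{\nu\in S}\varepsilon_\nu$.

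\begin{lemma}\label{lem:bu}
Let $\varphi_a\colon X\to\R$ be finitely many continuous functions with $\varphi_a(\varepsilon\xi)=\chi_{S_a}(\varepsilon)\varphi_a(\xi)$, where the sets $S_a$ are non-empty. Let $c_\nu$ be the number of indices $a$ with $\max S_a=\nu$. Then the $\varphi_a$ have a common zero whose $\nu$th component has at most $c_\nu$ coordinates outside $\{\pm1\}$, for every $\nu$.
\end{lemma}
\begin{proof}
View a point of the sphere $\mathbb S^{c_\nu}$ as the coefficient vector of a polynomial $P$ of degree at most $c_\nu$. It has at most $c_\nu$ roots. By compactness, there is $\delta>0$ such that, for every such $P$, at most $c_\nu$ of the numbers $|P(1)|,\ldots,|P(n_\nu)|$ are below $\delta$. Map $P$ to the vector $(P(i)/\delta)_{i\le n_\nu}$, clipped to $[-1,1]$. This map is odd and continuous, and every point of its image has at most $c_\nu$ coordinates outside $\{\pm1\}$.

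It remains to find a common zero on $\prod_\nu\mathbb S^{c_\nu}$. There, the functions $\varphi_a$ define a section of a sum of line bundles over $\prod_\nu\R P^{c_\nu}$. The top Stiefel--Whitney class of this sum is
\[\prod_a\sum_{\nu\in S_a}\tau_\nu\ \in\ \mathbb F_2[\tau_0,\ldots,\tau_\Lambda]/(\tau_0^{c_0+1},\ldots,\tau_\Lambda^{c_\Lambda+1}).\]
In the lexicographic order with $\tau_\Lambda>\ldots>\tau_0$, the leading monomial of this product is $\prod_\nu\tau_\nu^{c_\nu}$. So the class is non-zero, and every section vanishes somewhere.
\end{proof}

\begin{theorem}\label{thm:comp}
Let $T$ be an $L$-layer decoder of size $s$ with continuous maps that computes $\comp_{n,k}$, and suppose that $J=2^L<k$. Then $s\ge2^b/(bJ^2)$ for every integer $b\ge1$ with $2k+2^{bJ+1}\le n$. In particular, for fixed $k$,
\[Hd=\Omega\big(n^{2^{-L}}/\log n\big).\]
\end{theorem}
\begin{proof}
Suppose that $s<2^b/(bJ^2)$. We will find two valid inputs with different answers on which $T$ has exactly the same output.

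\medskip\noindent\emph{The inputs.}
Take the complete binary tree with levels $0,\ldots,\Lambda$, where $\Lambda=bJ$. The two children of a node are named $+1$ and $-1$. A \emph{labeling} $\xi$ gives each node $v$ a number $\xi_v\in[-1,1]$. Labelings form the space $X$ above, with $n_\nu=2^\nu$. A labeling defines a random walk down the tree, which goes from $v$ to its child $\pm1$ with probability $(1\pm\xi_v)/2$.

Place blocks $\mathcal B_J,\ldots,\mathcal B_1,\mathcal B_0$, in this order, at the end of the input. Block $\mathcal B_j$ has one position for each node of level $bj$, so $\mathcal B_0=\{n\}$. At least $2k$ positions remain in front of the blocks. A labeling defines an input as follows.
\begin{itemize}
\item For $j<J$, the position of $v$ in $\mathcal B_j$ holds the expected position of the node that the walk reaches from $v$ in $b$ steps.
\item The position of $v$ in $\mathcal B_J$ holds $2(k-J)-(1+\xi_v)/2$.
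\item Each position $i$ with $3\le i\le2(k-J)$ holds $i-2$. The remaining positions hold $1$.
\end{itemize}
This input depends continuously on $\xi$. Suppose that the walk from the root meets only labels $\pm1$, including the label of its leaf. Then the input is valid, with $i_j\in\mathcal B_j$ for $j\le J$. We have $i_k=1$ if the leaf has label $+1$, and $i_k=2$ if it has label $-1$.

Split the levels into groups $G_j=\{bj,\ldots,bj+b-1\}$ for $j<J$, and $G_J=\{\Lambda\}$. The tokens of $\mathcal B_j$ depend only on the labels in $G_j$. As $T$ is a decoder, the states in $\mathcal B_j$ depend only on the labels in $G_j,\ldots,G_J$.

\medskip\noindent\emph{The equations.}
Take $j\ge0$ and $0\le\ell<L$ such that $i=j+2^\ell<J$, and take a position $v\in\mathcal B_j$. Let $\bar y(\xi)$ be the average of $y_v^\ell(\varepsilon\xi)$ over all $\varepsilon$ that equal $1$ outside $G_i\cup\ldots\cup G_J$. Let $I$ be the set of positions to the left of $\mathcal B_i$, and put
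\[\Phi_{v,\ell}(\xi)=\Sigma_I^{\ell+1}(\bar y(\xi))\in\R^{H(d+1)},\]
where the states in $I$ are computed from $\xi$. Changing signs in $G_0,\ldots,G_{j-1}$ or in $G_i$ affects neither $\bar y$ nor the states in $I$. Now consider the Fourier expansion
\[\Phi_{v,\ell}(\varepsilon\xi)=\sum_S\chi_S(\varepsilon)\,\Phi^S_{v,\ell}(\xi),\qquad\Phi^S_{v,\ell}(\xi)=\mathbb E_\varepsilon\big[\chi_S(\varepsilon)\,\Phi_{v,\ell}(\varepsilon\xi)\big].\]
Only sets $S$ that avoid these $b(j+1)$ levels occur in it. We impose the equation $\Phi^S_{v,\ell}(\xi)=0$ for each such $S$ with $\max S\ge b(i+1)$.

The coordinates of $\Phi^S_{v,\ell}$ are functions of the kind required in Lemma~\ref{lem:bu}. For given $v$, $\ell$ and $\nu\ge b(i+1)$, we have used $2^{\nu-b(j+1)}$ sets with $\max S=\nu$. There are $2^{bj}$ positions in $\mathcal B_j$ and at most $JL$ pairs $(j,\ell)$. Hence $c_0=0$ and
\[c_\nu\le JL\cdot H(d+1)\cdot2^{\nu-b}=Js\,2^{\nu-b}.\]
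Fix the solution $\xi$ given by Lemma~\ref{lem:bu}.

\medskip\noindent\emph{What the states depend on.}
We claim that, for $v\in\mathcal B_j$ and $\ell\le L$, the state $y_v^\ell(\varepsilon\xi)$ does not depend on the signs of $\varepsilon$ in the groups $G_{j'}$ with $j'\ge j+2^\ell$. For $\ell=0$ this is clear. Assume it for $\ell$, and put $i=j+2^\ell$. If $i\ge J$, the claim for $\ell+1$ is empty, so let $i<J$.

By the induction hypothesis, $\bar y(\varepsilon\xi)=y_v^\ell(\varepsilon\xi)$ for all $\varepsilon$. So the positions to the left of $\mathcal B_i$ contribute exactly $\Phi_{v,\ell}(\varepsilon\xi)$ to the partial sums of $v$ in layer $\ell+1$. By our equations, this contribution does not depend on the signs in $G_i,\ldots,G_J$. All other positions that $v$ attends to, including $v$ itself, lie in $\mathcal B_i,\ldots,\mathcal B_j$. By the induction hypothesis, their states after $\ell$ layers do not depend on the groups with $j'\ge i+2^\ell=j+2^{\ell+1}$. This proves the claim. Taking $j=0$ and $\ell=L$, we see that the output of $T$ on $\varepsilon\xi$ does not depend on $\varepsilon_\Lambda$.

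\medskip\noindent\emph{Two valid inputs.}
Choose $\varepsilon$ uniformly at random. Follow the path from the root that leaves a node $v$ of level $\nu$ for its child $\varepsilon_\nu\cdot\mathrm{sign}(\xi_v)$, where $\mathrm{sign}(0)=1$. On each level, the node of this path is uniformly distributed. So the path meets a label outside $\{\pm1\}$ with probability at most
\[\sum_{\nu=1}^{\Lambda}c_\nu2^{-\nu}\le bJ^2s/2^b<1.\]
Fix $\varepsilon$ for which this does not happen. Then the walk of the labeling $\varepsilon\xi$ follows this path, and the input is valid. Flipping $\varepsilon_\Lambda$ keeps the input valid and changes the answer, but does not change the output of $T$.
\end{proof}

Finally, we show that the size in Theorem~\ref{thm:main} and the depth in Theorem~\ref{thm:comp} are optimal. Part (c) is the standard doubling construction; compare~\cite{sht24}.

\begin{theorem}\label{thm:upper}
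The following transformers exist, with dimension $O(1)$ and with polynomial maps $p_i$ and $\mathcal N$.
\begin{itemize}
\item[(a)] For any $L,H$ with $(L-1)H\ge2N+1$, a decoder with $L$ layers and $H$ heads that computes $\row_{N,m}$ for all $m$.
\item[(b)] An encoder with three layers and one head that computes $\row_{N,m}$ for all $m$. If $u$ is moved in front of $z$, it can be replaced by a decoder.
\item[(c)] For $k\ge2$, a decoder with $\lceil\log_2k\rceil$ layers and one head that computes $\comp_{n,k}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let the state of position $j$ contain $1,j,j^2$ and $x_j$. A position that holds $\lambda>0$ and $\lambda a$ can \emph{look up} the address $a$, by giving position $j$ the score
\[\lambda(2aj-j^2)=\lambda a^2-\lambda(j-a)^2.\]
Suppose that $a$ is within $1/4$ of a position $j^*$ that it can attend to. Then every other position gets weight at most $e^{-\lambda/2}\le2/\lambda$. So a coordinate with values in $[0,Z]$ is retrieved from $j^*$ with error at most $2nZ/\lambda$.

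(a) In the first layer, the last position uses uniform attention to compute $Z=1+\sum_jx_j$, and sets $\lambda=24n^2Z^2$. With the remaining heads it looks up $t,A_{u,1},z_1,\ldots,A_{u,N},z_N$, in this order. The addresses are affine in $u$, so all queries are linear in $(\lambda,\lambda u)$. Between layers it stores a running sum and at most one unpaired factor. It obtains $(Az)_u-t$ with error at most $(2NZ+1)\cdot2nZ/\lambda\le1/4$, and outputs this number plus $1/2$.

(b) Encode $t$ and $u$ in coordinates that are zero at all other positions. Then one layer of uniform attention gives $Z$, $t$ and $u$ to every position. In the second layer, the position of $z_j$ looks up $A_{u,j}$, with $\lambda$ as in (a), and multiplies it by $z_j$. Other positions produce zero. The third layer adds up the products by uniform attention, and we finish as in (a). If $u$ precedes $z$, the same works with masking. Each position then takes $Z$ to be one plus the sum of the tokens that it sees.

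(c) Let $L=\lceil\log_2k\rceil$ and $\lambda=8Ln^2$. Write $k-1=\sum_{\ell<L}e_\ell2^\ell$ in binary, and put $k_\ell=1+\sum_{\ell'<\ell}e_{\ell'}2^{\ell'}$. Each position keeps two numbers $a,a'\in[1,n]$, both initially equal to its token. In layer $\ell+1$ it looks up the address $a$, and replaces $a$ by the number $a$ found there. If $e_\ell=1$, it also replaces $a'$ by the number $a'$ found there.

By induction, after $\ell$ layers, position $i_j$ holds $a\approx i_{j+2^\ell}$ if $j+2^\ell\le k$, and $a'\approx i_{j+k_\ell}$ if $j+k_\ell\le k$. The errors are at most $2\ell n^2/\lambda\le1/4$. Since $k_L=k$, the last position can output $3/2-a'$.
\end{proof}

For entries in $[0,1]$, we can take $\lambda$ in (a) and (b) to be a large constant. The computed approximation of $(Az)_u$ is then a quadratic polynomial in $(A,z)$, and it can be made as accurate as we wish. So Theorem~\ref{thm:smooth} is also tight, already for $B=1$.

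\medskip

Both techniques rely on the fact that a numerical token can be moved continuously. This is why they need no bound on the MLPs. It is also why they do not apply when the alphabet is small and the encoding is an arbitrary table, as in~\cite{koz}. In that setting the size of the MLPs has to enter the proof, and the known bound on split VC dimension~\cite{dooley} exceeds the number of bits in the input. We leave open whether softmax decoders of every constant depth can be bounded there.

\end{document}
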